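\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Pd{P_1^{\mathrm{d}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Adapted Investment under Decision-changing Imitation and the Loss from Deterministic Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under decision-changing imitation, a retail investor tries to adjust a risky holding at the same rate as a leading expert. Wang and Zhao modeled this by subtracting a quadratic disparity of rates from the expected exponential utility in a Black--Scholes market, and obtained a deterministic solution in Bessel functions. In this work, we optimize over all adapted decisions, with the disparity charged in expectation. For each of the four types of boundary conditions, we prove that the optimal decision exists, is unique, has continuously differentiable paths, and is bounded uniformly in the initial wealth and the imitation coefficient $\theta$. We characterize it by a stochastic Euler--Lagrange system. If the two investors' risk aversions differ, it is strictly better than the Bessel solution. For such investors, with both endpoints fixed at their Merton values or both free, we determine the loss of the Bessel solution with exact leading constants. Its order is $\theta^{2}$ or $\theta^{3/2}$, respectively, as $\theta\to0$, and $\theta^{-1}$ as $\theta\to\infty$. With free endpoints and a sufficiently large ratio of the retail investor's risk aversion to the expert's, the loss grows without bound with the excess return rate.
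\end{abstract}

\section{Introduction}
Retail investors can often see how an expert trades without seeing how much the expert holds. They can also see their own gains and losses, and they may react to both. A model of imitation should therefore say how closely the expert is to be followed after a good or a bad market outcome.

Without imitation, the question does not arise. In the Merton problem with exponential utility and constant coefficients, the optimal holding depends on time alone \cite{merton}. Wang and Zhao added a penalty on the distance between two investors' holdings to describe herd behavior \cite{herd}, and later treated mutual influence \cite{mutual} and regulation \cite{mechanism}. The decisions derived in these works are again deterministic.

The closest work to ours is \cite{wz}, where the same authors introduced \textit{decision-changing imitation} by penalizing the distance between the rates of change of the holdings. Their main theorem expresses the solution through modified Bessel functions. This solution is the best function of time. However, the penalty lies outside the utility, so its weight relative to the marginal utility changes with wealth. A decision that responds to wealth may thus do better.

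Related questions have been studied for trading costs. For liquidation with costs inside an exponential utility, Schied, Sch\"oneborn and Tehranchi proved by a change of measure that deterministic strategies are optimal \cite{sst}. For quadratic tracking, Bank, Soner and Vo\ss{} turned the first-order condition into a linear forward--backward equation, with or without a terminal constraint \cite{bsv}. We use both ideas. Small-cost asymptotics for other objectives appear in \cite{mms,nv}, and static and adapted execution strategies are compared in \cite{bp,bbdn}. We are not aware of a solution of the model in \cite{wz} over adapted decisions. Its main difficulty is that a finite expected penalty gives only second moments of the holding, while the variational method needs exponential moments of the wealth.

In this work, we extend the main theorem of \cite{wz} to all adapted decisions, with the penalty charged in expectation. We overcome the difficulty by showing that every decision is dominated by a uniformly bounded one. This gives existence, uniqueness, and a necessary and sufficient optimality system for arbitrary fixed or free endpoints. The system characterizes the optimal decision, but it is not a closed formula. We then show that the Bessel solution is strictly suboptimal whenever the risk aversions differ. For the two boundary cases analyzed in \cite{wz}, we compute its loss in three asymptotic regimes.

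Section \ref{sec:formulation} sets up the model, and Section \ref{sec:solution} gives its solution. Section \ref{sec:asymptotic} contains the asymptotic analysis, which Section \ref{sec:numerical} evaluates at the market parameters of \cite{wz}. Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:formulation}
We keep the market and the notation of \cite{wz}. A retail investor $A_1$ and a leading expert $A_2$ trade during $\mathcal{T}:=[0,T]$. The interest rate $r$, the excess return rate $v$ and the volatility $\sigma$ are positive constants. Information is given by the augmented filtration $\{\mathcal{F}_t\}$ of a standard Brownian motion $W$. If $A_i$ holds the amount $P_i(t)$ in the risky asset, the wealth satisfies
\begin{equation}\label{eq:sde}
\dif X_i(t)=[rX_i(t)+vP_i(t)]\dif t+\sigma P_i(t)\dif W(t),\qquad X_i(0)=x_i.
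\end{equation}
The utility of $A_i$ is $\phi_i(x)=-\alpha_i^{-1}\e^{-\alpha_ix}$, with risk aversion coefficient $\alpha_i>0$.

\subsection{Optimal Investment Problem for the Leading Expert}
The expert ignores the retail investor and faces the Merton problem
\[
\textbf{Problem 1.}\quad\sup_{P_2}\ \E\phi_2(X_2(T))\quad\text{s.t. \eqref{eq:sde}}.
\]
As in \cite{wz}, the expert uses its classical solution $\bar P_2$, where
\[
\bar P_i(t):=\frac{v}{\alpha_i\sigma^2}\e^{r(t-T)}
\]
is called the \textit{rational decision} of $A_i$. We also write
\[
\lambda:=\frac v\sigma,\qquad a(t):=\alpha_1\sigma\e^{r(T-t)},\qquad \Delta:=\bar P_1-\bar P_2,\qquad \bar\eta:=\exp\Big\{-\alpha_1x_1\e^{rT}-\frac{\lambda^2T}{2}\Big\}.
\]
Thus $\lambda$ is the Sharpe ratio and $a\bar P_1=\lambda$.

\subsection{Optimal Investment Problem for the Retail Investor}
Let $\mathcal{H}$ be the Hilbert space of adapted processes with absolutely continuous paths and $\|P\|^2:=P(0)^2+\E\int_0^T\dot P^2\dif t<\infty$. An endpoint of $\mathcal{T}$ is \textit{fixed} if the decision must equal a given constant there, and \textit{free} otherwise. We number the possibilities as in \cite{wz}:
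\begin{itemize}
\item Case 1: both endpoints are fixed.
\item Case 2: both endpoints are free.
\item Case 3: only $0$ is fixed.
\item Case 4: only $T$ is fixed.
\end{itemize}
Let $\mathcal{U}$ be the set of elements of $\mathcal{H}$ that meet the boundary conditions. The boundary values are \textit{rational} if $\bar P_1\in\mathcal{U}$. With the \textit{integral disparity}
\[
D(\dot P_1,\dot{\bar P}_2):=\frac12\int_0^T[\dot P_1(t)-\dot{\bar P}_2(t)]^2\dif t
\]
and an imitation coefficient $\theta>0$, the retail investor solves
\[
\textbf{Problem 2.}\quad\sup_{P_1\in\mathcal{U}}\ J(P_1):=\E\big[\phi_1(X_1(T))-\theta D(\dot P_1,\dot{\bar P}_2)\big]\quad\text{s.t. \eqref{eq:sde}}.
\]
In \cite{wz}, the disparity is written without an expectation, and the two objectives agree on deterministic decisions. Theorem \ref{th:det} also treats the alternative of charging a random disparity at its worst-case value. An adapted decision with $\mathcal{C}^1$ paths that lies outside $\mathcal{H}$ has $J=-\infty$, so nothing is lost by working in $\mathcal{H}$.

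For a deterministic $P$, we have $-\alpha_1J(P)=\eta_P+\alpha_1\theta D(\dot P,\dot{\bar P}_2)$, where
\begin{equation}\label{eq:etaP}
\eta_P:=\bar\eta\exp\Big\{\frac12\int_0^Ta^2(P-\bar P_1)^2\dif t\Big\}.
\end{equation}
This functional is continuous, coercive and strictly convex on $H^1(\mathcal{T})$. Hence $\mathcal{U}$ contains a unique best deterministic decision $\Pd$, and it solves
\begin{equation}\label{eq:ode}
\alpha_1\theta\,(\ddot P-\ddot{\bar P}_2)=a^2\eta_P\,(P-\bar P_1).
\end{equation}
The formula in \cite[Theorem 1]{wz} is the general solution of \eqref{eq:ode}. We call $\Pd$ the \textit{Bessel decision}.

\section{Solution to the Optimal Investment Problem}\label{sec:solution}
In this section, we first characterize the solution of Problem 2. We then compare it with the Bessel decision and with the rational decisions.

\subsection{General Solution to the Optimal Decision}
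\begin{theorem}\label{th:main}
In each of Cases 1--4, with arbitrary boundary values, the following hold.
\begin{enumerate}
\item[(i)] Problem 2 has a unique solution $P_1^*$. Almost surely, it is continuously differentiable on $\mathcal{T}$ and bounded by a constant that does not depend on $\theta$ or $x_1$.
\item[(ii)] There are a positive continuous martingale $\eta$, a continuous square-integrable martingale $N$, and a predictable process $\beta$ with
\begin{equation}\label{eq:beta}
0\leqslant\beta\leqslant1,
\end{equation}
such that $P=P_1^*$ and its wealth $X_1$ satisfy
\begin{align}
\alpha_1\theta\,\dif(\dot P-\dot{\bar P}_2)&=a^2\eta\,(\beta P-\bar P_1)\dif t+\dif N,\label{eq:el1}\\
\dif\eta&=-\beta aP\eta\,\dif W,\qquad\eta(T)=\e^{-\alpha_1X_1(T)},\label{eq:el2}\\
\dot P&=\dot{\bar P}_2\quad\text{at each free endpoint}.\label{eq:el3}
\end{align}
\item[(iii)] Conversely, if a bounded $P\in\mathcal{U}$ with $\mathcal{C}^1$ paths satisfies \eqref{eq:el1}--\eqref{eq:el3} for some such $\eta$, $N$ and $\beta$, then $P=P_1^*$.
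\end{enumerate}
\end{theorem}

Equation \eqref{eq:el1} is the adapted form of \eqref{eq:ode}. The integral constant $\eta_P$ becomes the conditional expectation $\eta(t)$ of the terminal marginal utility. The risk aversion $\alpha_1$ is replaced by the effective value $\beta(t)\alpha_1$, since the drift vanishes when $\beta P=\bar P_1$. By \eqref{eq:beta}, imitation never raises this effective risk aversion. The bound is in the spirit of the estimates of Kramkov and S\^irbu for frictionless value functions \cite{ks}, but our proof uses a coupling and does not involve a value function. The conditions \eqref{eq:el3}, which \cite{wz} imposes at free endpoints, hold automatically.

\subsection{Comparison with the Bessel Decision}
Let $G:=J(P_1^*)-J(\Pd)\geqslant0$ denote the loss of the Bessel decision.

\begin{theorem}\label{th:det}
In each of Cases 1--4, the following hold.
\begin{enumerate}
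\item[(i)] $G=0$ if and only if $\alpha_1=\alpha_2$ and the boundary values are rational.
\item[(ii)] $\Pd$ is the unique maximizer over $\mathcal{U}$ of $\E\phi_1(X_1(T))-\theta\operatorname{ess\,sup}D(\dot P_1,\dot{\bar P}_2)$.
\end{enumerate}
\end{theorem}

Thus the Bessel decision solves Problem 2 only when the rational decision is admissible and already imitates the expert perfectly. Part (ii), which follows from the change of measure in \cite{sst}, identifies a criterion for which the formula of \cite{wz} is optimal among all adapted decisions.

\subsection{Comparison with the Rational Decisions}
\begin{theorem}\label{th:order}
Suppose that the boundary values are rational. For every $\theta>0$, almost surely for all $t\in\mathcal{T}$,
\begin{align}
P_1^*(t)&\geqslant\bar P_2(t)+\min_{\mathcal{T}}\Delta&&\text{in Cases 1--4},\label{eq:order1}\\
P_1^*(t)&\geqslant\bar P_1(t)>\bar P_2(t)&&\text{in Case 1, if }\alpha_1<\alpha_2.\label{eq:order2}
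\end{align}
\end{theorem}

In \cite{wz}, the ordering \eqref{eq:order2} is proved for the limit $\theta\to\infty$ and observed numerically for $\Pd$. Here it holds for the adapted optimum, along almost every path and for every $\theta$. The opposite ordering, which \cite{wz} obtains for $\alpha_1>\alpha_2$, does not extend in the same way, as Theorem \ref{th:separate} shows.

\section{Asymptotic Properties of the Optimal Decision}\label{sec:asymptotic}
In this section, we measure the loss $G$. Throughout, we assume that $\alpha_1\ne\alpha_2$ and consider the two settings analyzed in \cite{wz}, namely Case 1 with rational boundary values and Case 2. In each limit, the remaining parameters are fixed, and $\sim$ means that the ratio tends to one.

\subsection{Strong Imitation}
The \textit{asymptotic decision} of \cite{wz} is
\[
P_{1\infty}^*(t)=\bar P_2(t)+\begin{cases}\Delta(0)+[\Delta(T)-\Delta(0)]\,t/T&\text{in Case 1},\\ 2\Delta(T)/(\e^{rT}+1)&\text{in Case 2}.\end{cases}
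\]
Let $\eta_\infty$ be the value of \eqref{eq:etaP} at $P_{1\infty}^*$. Put $\chi(t):=T-t$ if $T$ is a fixed endpoint and $\chi(t):=1$ if it is free, and define
\[
g(t):=\int_t^T\frac{\chi(s)}{\chi(t)}\,a(s)^2[P_{1\infty}^*(s)-\bar P_1(s)]\dif s.
\]

\begin{theorem}\label{th:strong}
As $\theta\to\infty$, we have $P_1^*\to P_{1\infty}^*$ in $\mathcal{H}$ and
\[
G\sim\frac{\eta_\infty^2}{2\alpha_1^2\theta}\int_0^Tg(t)^2\Big[\exp\Big\{\int_0^t(aP_{1\infty}^*)^2\dif s\Big\}-1\Big]\dif t,
\]
where the integral is positive.
\end{theorem}

The asymptotic decisions of \cite{wz} are therefore also the limits of the adapted optimum. The two problems separate at the first correction.

\subsection{Weak Imitation}
Let
\[
c_1:=\frac{r^4\Delta(T)^2}{2\alpha_1\sigma^2\bar\eta}\qquad\text{and}\qquad c_2:=\frac{r^2\Delta(T)^2}{2\sigma\sqrt{\alpha_1\bar\eta}}.
\]

\begin{theorem}\label{th:weak}
As $\theta\to0$,
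\[
J(P_1^*)-J(\bar P_1)\sim\begin{cases}c_1\theta^2\int_0^T\e^{4r(t-T)}\e^{\lambda^2t}\dif t&\text{in Case 1},\\[2pt] c_2\theta^{3/2}\big(\e^{-3rT}+\e^{3\lambda^2T/8}\big)&\text{in Case 2}.\end{cases}
\]
The same formulas hold for $\Pd$ with $\e^{\lambda^2t}$ and $\e^{3\lambda^2T/8}$ replaced by $1$. Consequently,
\[
G\sim\begin{cases}c_1\theta^2\int_0^T\e^{4r(t-T)}\big(\e^{\lambda^2t}-1\big)\dif t&\text{in Case 1},\\[2pt] c_2\theta^{3/2}\big(\e^{3\lambda^2T/8}-1\big)&\text{in Case 2}.\end{cases}
\]
\end{theorem}

The loss has the same order as the whole gain from departing from the rational decision. In Case 1, it accumulates over the entire period. In Case 2, its leading term comes from a time interval of order $\sqrt\theta$ before $T$.

\subsection{High Sharpe Ratio}
We now let $v\to\infty$, so that $\lambda\to\infty$. The functions $a$ and $\bar p_i:=\bar P_i/\lambda$ do not depend on $v$. Let $\mathcal{V}$ consist of all deterministic $p\in H^1(\mathcal{T})$ in Case 2, and of those equal to $\bar p_1$ at both endpoints in Case 1. Define
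\begin{gather*}
q_p(t):=\int_0^tap\,\dif s+\frac{T-t}2,\\
\mathcal{V}^*:=\{p\in\mathcal{V}:q_p\geqslant0\text{ on }\mathcal{T}\},\qquad
\mathcal{V}^{\mathrm d}:=\Big\{p\in\mathcal{V}:\int_0^T(ap-1)^2\dif t\leqslant T\Big\}.
\end{gather*}

\begin{theorem}\label{th:sharpe}
As $v\to\infty$,
\[
\frac{J(P_1^*)}{\lambda^2}\to-\theta\min_{p\in\mathcal{V}^*}D(\dot p,\dot{\bar p}_2)\qquad\text{and}\qquad\frac{J(\Pd)}{\lambda^2}\to-\theta\min_{p\in\mathcal{V}^{\mathrm d}}D(\dot p,\dot{\bar p}_2).
\]
In Case 1, $P_1^*/\lambda$ converges in $\mathcal{H}$ to the unique minimizer over $\mathcal{V}^*$.
\end{theorem}

The constraints differ because an adapted investor can abandon imitation after a rare large loss, whereas a deterministic one has to guard against that loss in advance. This has the following consequences.

\begin{theorem}\label{th:separate}
Let $\rho:=\alpha_1/\alpha_2$.
\begin{enumerate}
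\item[(i)] In Case 2, there is $c>0$ such that $-\e^{-c\lambda^2}\leqslant J(P_1^*)<0$ for all large $v$. The limit of $J(\Pd)/\lambda^2$ is strictly negative if and only if
\begin{equation}\label{eq:threshold}
(\rho-1)^2\Big(1-\frac2{rT}\tanh\frac{rT}2\Big)>1,
\end{equation}
and then $G\to\infty$.
\item[(ii)] In Case 1, $\Pd\leqslant\bar P_1$ whenever $\rho>1$. In contrast, for fixed $\alpha_1$ and every sufficiently large $\rho$, there is $t_0\in(0,T)$ such that $\mathbb{P}\big(P_1^*(t_0)>\bar P_1(t_0)\big)\to1$ as $v\to\infty$.
\end{enumerate}
\end{theorem}

\section{Numerical Illustration}\label{sec:numerical}
We take $T=50$, $r=0.04$, $v=0.03$ and $\sigma=0.17$ from \cite{wz}, so that $\lambda^2T\approx1.557$. The numbers below are evaluations of our formulas and involve no simulation. By Theorem \ref{th:weak}, as $\theta\to0$ the ratio of $J(P_1^*)-J(\bar P_1)$ to $J(\Pd)-J(\bar P_1)$ tends to
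\[
\frac{4r}{4r+\lambda^2}\cdot\frac{\e^{\lambda^2T}-\e^{-4rT}}{1-\e^{-4rT}}\approx3.97\quad\text{in Case 1},\qquad\frac{\e^{-3rT}+\e^{3\lambda^2T/8}}{\e^{-3rT}+1}\approx1.79\quad\text{in Case 2}.
\]
In this limit, the Bessel decision obtains about $25\%$ and $56\%$ of the available gain, for any initial wealth and any unequal risk aversions. For these $r$ and $T$, condition \eqref{eq:threshold} holds when $\rho$ exceeds approximately $3.05$.

\section{Conclusion}\label{sec:conclusion}
We have characterized the optimal adapted decision under decision-changing imitation when the disparity is charged in expectation. It is unique, bounded and continuously differentiable for all four types of boundary conditions. When the risk aversions differ, it strictly improves on every deterministic decision. In the two boundary cases analyzed in \cite{wz}, the improvement vanishes at rate $1/\theta$ under strong imitation and is asymptotically a fixed share of the available gain under weak imitation. With free endpoints and under \eqref{eq:threshold}, it grows like the square of the Sharpe ratio.

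\appendices

\section{Notation and Preliminary Facts}
Time is written as a subscript, $\E_\tau$ is the expectation given $\mathcal{F}_\tau$, and an integral without limits is over $\mathcal{T}$. The differential $\dif t$ is often omitted. ``Bounded'' means bounded by a deterministic constant, and $c,C$ are positive constants that may change from line to line. Let $\mathcal{U}_0$ be the subspace of $\mathcal{H}$ whose elements vanish at the fixed endpoints. Truncation at $\pm n$ shows that its bounded elements are dense in it.

For a decision $P$, put
\begin{gather*}
\varepsilon:=\alpha_1\theta,\qquad Y:=P-\bar P_1,\qquad R:=P-\bar P_2=Y+\Delta,\qquad u:=\dot R,\\
z_t:=-\alpha_1\e^{r(T-t)}X_1(t),\qquad\xi:=\e^{z_T},\qquad m_t:=\e^{z_t-\lambda^2(T-t)/2}.
\end{gather*}
Problem 2 is the minimization of
\[
\Phi(P):=-\alpha_1J(P)=\E\xi+\frac\varepsilon2\E\int u^2.
\]
Let $\Lambda_t:=\bar\eta\,\e^{-\lambda W_t-\lambda^2t/2}$ and $\dif\Q:=(\Lambda_T/\bar\eta)\dif\mathbb{P}$. Then $B_t:=W_t+\lambda t$ is a $\Q$-Brownian motion. With $I_t(h):=\int_0^tah\,\dif B$, equation \eqref{eq:sde} gives
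\[
z_t=z_0-I_t(P),\qquad m_t=\Lambda_t\e^{-I_t(Y)}.
\]
If $h$ is bounded, $I_T(h)$ has all exponential moments under both measures.

We have $\E_\tau(\Lambda_T/\Lambda_\tau)^2\leqslant\e^{\lambda^2T}$, and $\E\sup_th_t^2\leqslant C\|h\|^2$ for $h\in\mathcal{H}$. By the Burkholder--Davis--Gundy (BDG) and Cauchy--Schwarz inequalities, $I(h)$ is therefore a uniformly integrable $\Q$-martingale. Let $\psi(x):=\e^{-x}-1+x\geqslant0$. For $P\in\mathcal{H}$ and stopping times $\tau\leqslant\tau'\leqslant T$, Bayes' rule and Jensen's inequality give
\begin{equation}\label{eq:sub}
\E_\tau\xi-m_\tau\geqslant m_\tau\,\E^{\Q}_\tau\psi\big(I_{\tau'}(Y)-I_\tau(Y)\big)\geqslant0.
\end{equation}
If the path of $Y$ after $\tau$ is $\mathcal{F}_\tau$-measurable, a Gaussian computation gives
\begin{equation}\label{eq:gauss}
\E_\tau\xi=m_\tau\exp\Big\{\frac12\int_\tau^Ta^2Y^2\Big\}.
\end{equation}

\section{Proof of Theorem \ref{th:main}}
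\subsection{Existence, Uniqueness and Boundedness}
\begin{lemma}\label{lem:bound}
There is a constant $K$, independent of $\theta$ and $x_1$, such that for every $P\in\mathcal{U}$ there is $\tilde P\in\mathcal{U}$ with $|\tilde P-\bar P_2|\leqslant2K$ and $\Phi(\tilde P)\leqslant\Phi(P)$.
\end{lemma}

\begin{proof}
We first show that a free jump to the rational decision is beneficial once $|R|$ is large. We then remove the jump by averaging over the level at which it occurs. Averaging strategies that are stopped at different levels is a known device for capital processes, see \cite{dawid}.

Assume that $\Phi(P)<\infty$. Let $K_0\geqslant1$ bound $|\Delta|$ and the prescribed endpoint values of $|R|$, and let $K\geqslant2K_0$. In this proof, $c$ and $C$ do not depend on $K$, $P$, $\theta$, $x_1$ or the level $\ell$.

\emph{Step 1: a free jump.} For $\ell\geqslant K$, let $\tau=\tau_\ell:=\inf\{t:|R_t|\geqslant\ell\}\wedge T$. On $\{\tau=T\}$, set $R^\ell:=R$. On $\{\tau<T\}$, put
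\[
\delta:=\min\{T-\tau,\sqrt{\varepsilon/m_\tau}\},
\]
and let $R^\ell$ equal $R$ on $[0,\tau)$ and $\Delta$ on $[\tau,T-\delta]$. On $[T-\delta,T]$, continue it as a constant if $T$ is free, and affinely to the prescribed value $R_T$ if $T$ is fixed. The process $R^\ell$ is adapted and can jump only at $\tau$. Let $u^\ell$ be its derivative away from the jump, and let $\xi^\ell$ correspond to the holding $\bar P_2+R^\ell$. We claim that, for large $K$,
\begin{equation}\label{eq:jump}
\E\xi^\ell+\frac\varepsilon2\E\int(u^\ell)^2\leqslant\Phi(P).
\end{equation}

Work on $\{\tau<T\}$. Put $\Pi:=\E_\tau\int_\tau^Tu^2$ and $\Gamma:=\E_\tau\xi-m_\tau+\varepsilon\Pi/2$, and define $\Gamma^\ell$ in the same way from $\xi^\ell$ and $u^\ell$. It suffices to prove that $\Gamma^\ell\leqslant\Gamma$. Let $b:=m_\tau\delta$ if $T$ is free and $b:=\varepsilon/\delta$ if $T$ is fixed. We have $m_\tau\delta\leqslant\varepsilon/\delta$. If $\delta<T-\tau$, equality holds and $\varepsilon\leqslant Tb$. Hence \eqref{eq:gauss} gives
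\[
\Gamma^\ell\leqslant Cm_\tau\delta+C\varepsilon\mathbf 1_{\{\delta<T-\tau\}}+C\frac\varepsilon\delta\mathbf 1_{\{T\text{ fixed}\}}\leqslant Cb.
\]

For the lower bound, let $\mathcal{I}:=I_{\tau+\delta}(Y)-I_\tau(Y)$ and write $Y_t=R_\tau-\Delta_t+(R_t-R_\tau)$. The first two terms contribute a conditionally Gaussian variable to $\mathcal{I}$, and $|R_\tau-\Delta_t|\geqslant K/2$. For the last term, $\int_\tau^{\tau+\delta}(R_t-R_\tau)^2\leqslant\delta^2\int_\tau^Tu^2$. The BDG and Cauchy--Schwarz inequalities thus give
\[
\E^{\Q}_\tau|\mathcal{I}|+C\delta\sqrt\Pi\geqslant cK\sqrt\delta.
\]
So either $\Pi\geqslant cK^2/\delta$ or $\E^{\Q}_\tau|\mathcal{I}|\geqslant cK\sqrt\delta$. In the first event, $\Gamma\geqslant cK^2\varepsilon/\delta\geqslant cKm_\tau\delta$. In the second, we use $\psi(x)\geqslant\psi(|x|)\geqslant\frac13\min\{|x|,x^2\}$, Jensen's inequality and \eqref{eq:sub} to get
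\[
\Gamma\geqslant m_\tau\psi(cK\sqrt\delta)\geqslant cKm_\tau\delta.
\]
This proves $\Gamma\geqslant cKb$, unless $T$ is fixed and $\delta=T-\tau$. In that remaining situation, $\Pi\geqslant(R_T-R_\tau)^2/\delta\geqslant K^2/(4\delta)$, which again gives $\Gamma\geqslant cKb$. Choosing $K$ with $cK\geqslant C$ proves \eqref{eq:jump}.

\emph{Step 2: averaging.} Let $\mu(\dif\ell):=K\ell^{-2}\dif\ell$, a probability measure on $[K,\infty)$, and set $\tilde R_t:=\int_K^\infty R^\ell_t\,\mu(\dif\ell)$. Since $|R^\ell|\leqslant\sup_t|R_t|+K_0$, this process is continuous at $T$. It also has the prescribed endpoint values. Put $S_t:=\max\{K,\sup_{s\leqslant t}|R_s|\}$. For $t<T$, we have $\mu\{\ell:\tau_\ell>t\}=K/S_t=:\kappa_t$. Therefore $|\tilde R|\leqslant K+K_0\leqslant2K$ and
\[
\tilde R_t=\kappa_tR_t+(1-\kappa_t)\Delta_t+\int_K^\infty\mathbf 1_{\{\tau_\ell\leqslant t\}}(R^\ell_t-\Delta_t)\,\mu(\dif\ell).
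\]
The last integrand is absolutely continuous in $t$, with derivative $\mathbf 1_{\{\tau_\ell\leqslant t\}}(u^\ell_t-\dot\Delta_t)$. By \eqref{eq:jump} and Fubini's theorem, we may differentiate under the integral. The process $\kappa$ is also absolutely continuous. Almost everywhere, $\dot\kappa=-\kappa u/R$ on $\{|R|=S\}$ and $\dot\kappa=0$ elsewhere. Hence $\tilde R$ is absolutely continuous, with
\[
\dot{\tilde R}_t=\kappa_tu_t+\dot\kappa_t(R_t-\Delta_t)+\int_K^\infty\mathbf 1_{\{\tau_\ell\leqslant t\}}u^\ell_t\,\mu(\dif\ell).
\]
The first two terms sum to $\kappa u\Delta/R$ on $\{|R|=S\}$, where $|\Delta/R|\leqslant1$, and to $\kappa u$ elsewhere. Thus $|\dot{\tilde R}_t|\leqslant\int_K^\infty|u^\ell_t|\,\mu(\dif\ell)$.

Let $\tilde P:=\bar P_2+\tilde R$. By the stochastic Fubini theorem, $\log\tilde\xi=\int_K^\infty\log\xi^\ell\,\mu(\dif\ell)$. Jensen's inequality, applied to both terms of $\Phi$, and \eqref{eq:jump} give $\tilde P\in\mathcal{U}$ and $\Phi(\tilde P)\leqslant\Phi(P)$.
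\end{proof}

The map $P\mapsto z_T$ is affine and continuous from $\mathcal{H}$ to $L^2(\mathbb{P})$. So $\Phi$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite at deterministic decisions and coercive on the closed convex set $\{P\in\mathcal{U}:|P-\bar P_2|\leqslant2K\}$. It therefore has a minimizer on this set, which is a minimizer on $\mathcal{U}$ by Lemma \ref{lem:bound}.

If $P$ and $P'$ both minimize $\Phi$ on $\mathcal{U}$, strict convexity of the exponential gives $I_T(P-P')=0$. The $\Q$-martingale $I(P-P')$ then vanishes, so $P=P'$.

\subsection{The Variational Equation}
For any bounded $P\in\mathcal{U}$, write $M_t:=\E_t\xi=M_0+\int_0^tZ\,\dif W$ and $f:=a(\lambda M+Z)$. By the Doob and BDG inequalities, $\sup M$, $\sup M^{-1}$ and $\int Z^2$ have all moments. For $h\in\mathcal{H}$, we have $\E[\xi I_T(h)]=\E\int fh$, and hence
\begin{equation}\label{eq:expand}
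\Phi(P+h)-\Phi(P)=\E\int(\varepsilon u\dot h-fh)+\E[\xi\psi(I_T(h))]+\frac\varepsilon2\E\int\dot h^2.
\end{equation}
The last two terms are nonnegative. For bounded $h$, they are $O(s^2)$ when $h$ is replaced by $sh$. By density, $P$ is optimal if and only if
\begin{equation}\label{eq:weakform}
\E\int(\varepsilon u\dot h-fh)=0\qquad\text{for all }h\in\mathcal{U}_0.
\end{equation}

For $h\in\mathcal{U}_0$ with $h_0=0$, put $Lh:=\dot h-h\dot\chi/\chi$. We show that $L$ is an isometry onto the space of adapted square-integrable processes, with inverse $h_t=\chi_t\int_0^tk_s\chi_s^{-1}\dif s$. This is clear if $\chi=1$. If $\chi_t=T-t$, then for $t<T$,
\[
\int_0^t(Lh)^2=\int_0^t\dot h^2+\frac{h_t^2}{T-t}.
\]
When $h_T=0$, the last term is at most $\int_t^T\dot h^2$ and tends to zero. Conversely, if $Lh$ is square-integrable, the identity shows that $\dot h$ is square-integrable and $h_t\to0$. Fubini's theorem now gives
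\begin{equation}\label{eq:hat}
\E\int fh=\E\int\hat f\,Lh,\qquad\text{where }\hat f_t:=\E_t\int_t^T\frac{\chi_s}{\chi_t}f_s\dif s.
\end{equation}

\begin{lemma}\label{lem:strong}
Condition \eqref{eq:weakform} holds if and only if $u$ has a continuous version on $\mathcal{T}$ that vanishes at the free endpoints and for which $N_t:=\varepsilon u_t+\int_0^tf$ is a square-integrable martingale.
\end{lemma}

\begin{proof}
If $N$ is a continuous square-integrable martingale, integration by parts gives
\begin{equation}\label{eq:parts}
\E\int(\varepsilon u\dot h-fh)=\varepsilon\E[u_Th_T-u_0h_0],\qquad h\in\mathcal{H}.
\end{equation}
The integral of $h$ against $N$ has mean zero because $\E\sup h^2<\infty$. This proves sufficiency.

Now assume \eqref{eq:weakform}. If $T$ is free, \eqref{eq:hat} gives $\varepsilon u=\hat f$. Thus $N_t=\E_t\int f$ and $u_T=0$.

If $T$ is fixed, put $w_t:=(R_T-R_t)/(T-t)$. The image under $L$ of $R$ minus its chord is $u-w$. By the isometry, $\E\int u\dot h=\E\int(u-w)Lh$ whenever $h_0=h_T=0$. Therefore
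\[
\varepsilon(u-w)=\hat f,\qquad\varepsilon\dot w_t=\frac{\varepsilon(w_t-u_t)}{T-t}=-\frac{\hat f_t}{T-t}.
\]
With $\mathcal{N}_t:=\E_t\int\chi f$, we have $\chi_t\hat f_t=\mathcal{N}_t-\int_0^t\chi f$. It follows that $\varepsilon\,\dif u=-f\dif t+\chi^{-1}\dif\mathcal{N}$, so $N$ is a continuous martingale on $[0,T)$. Minkowski's inequality in $L^2(\mathbb{P})$ gives $\|\hat f_t\|_2\leqslant\int\|f_s\|_2\dif s$ and
\[
\varepsilon\|w_t-w_0\|_2\leqslant\int_0^T\frac1{(T-y)^2}\int_y^T(T-s)\|f_s\|_2\,\dif s\,\dif y\leqslant\int\|f_s\|_2\dif s<\infty.
\]
Hence $N$ is bounded in $L^2$, and $N$ and $u$ extend continuously to $T$.

Finally, if $0$ is free, \eqref{eq:parts} with $h_t=T-t$ gives $u_0=0$.
\end{proof}

This completes the proof of part (i). It also proves part (iii). Indeed, \eqref{eq:el2} gives $\eta=M$ and $Z=-\beta aPM$, so that
\begin{equation}\label{eq:f}
f=a^2M(\bar P_1-\beta P).
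\end{equation}
Then \eqref{eq:el1} and \eqref{eq:el3} are the conditions of Lemma \ref{lem:strong}.

\subsection{The Effective Risk Aversion}
Let $P=P_1^*$. For part (ii), it remains to show that
\begin{equation}\label{eq:Z}
Z(Z/M+aP)\leqslant0\qquad\dif t\otimes\dif\mathbb{P}\text{-a.e.}
\end{equation}
This inequality says that $Z=-\beta aPM$ for a predictable $\beta\in[0,1]$, where we take $\beta=1$ if $P=0$. Part (ii) then follows from Lemma \ref{lem:strong} and \eqref{eq:f}, with $\eta=M$.

Fix $s<t$ and $F\in\mathcal{F}_s$. On a product space, take an independent Brownian motion $\hat W$. Let $W'$ have the increments of $\hat W$ on $[s,t]$ and those of $W$ elsewhere. A prime denotes the same functional evaluated at $W'$. The pair $(W,W')$ is exchangeable.

In the filtration $\mathcal{G}_y:=\mathcal{F}_y\vee\sigma(\hat W)$, the processes $W$, $M$ and $N$ remain martingales. The process $h:=\mathbf 1_F(P'-P)$ is adapted to this filtration and vanishes at the fixed endpoints. So \eqref{eq:parts} and the identity $\E[\xi I_T(h)]=\E\int fh$ apply to it. By exchangeability,
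\begin{equation}\label{eq:couple}
\E[\xi I_T(h)]=\varepsilon\E\Big[\mathbf 1_F\int u(u'-u)\Big]=-\frac\varepsilon2\E\Big[\mathbf 1_F\int(u-u')^2\Big]\leqslant0.
\end{equation}
Since $W$ and $W'$ have the same increments after $t$,
\[
I_T(h)=I_t(h)+\mathbf 1_F\big[\log(\xi/\xi')-(z_t-z_t')\big].
\]
Since $h=0$ on $[0,s]$, we have $\E I_t(h)^2\leqslant C(t-s)^2\,\E\int_s^tu^2$. Thus $\E[\xi I_t(h)]=o(t-s)$ as $t-s\to0$, uniformly in $s$ and $F$.

The function $(x,y)\mapsto x\log(x/y)$ is jointly convex, and the conditional mean of $(\xi,\xi')$ given $\mathcal{G}_t$ is $(M_t,M_t')$. With $H:=\log M-z$, Jensen's inequality and \eqref{eq:couple} give $\E[\mathbf 1_FM_t(H_t-H_t')]\leqslant o(t-s)$. Given $\mathcal{F}_s$, the variable $H'_t$ is independent of $M_t$ and has the law of $H_t$. Therefore
\[
\E[\mathbf 1_F(M_t-M_s)(H_t-H_s)]\leqslant o(t-s).
\]

Apply this with the same $F$ to each interval of a partition of $[s,t]$, sum, and let the mesh tend to zero. The martingale part of $H$ is square-integrable with integrand $Z/M+aP$, and its drift has square-integrable total variation. The drift contributes nothing in the limit, because the largest increment of $M$ tends to zero in $L^2$. We obtain
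\[
\E\Big[\mathbf 1_F\int_s^tZ(Z/M+aP)\Big]\leqslant0.
\]
The sets $(s,t]\times F$ form a semiring that generates the predictable $\sigma$-field on $(0,T]\times\Omega$, so \eqref{eq:Z} follows. \hfill$\square$

\section{Proofs of Theorems \ref{th:det} and \ref{th:order}}
For bounded $P$, let $\mathcal{E}$ be the stochastic exponential of $-\int_0^\cdot aP\,\dif W$. It is a martingale, and $\xi=\mathcal{E}_T\eta_P$, where \eqref{eq:etaP} is evaluated path by path. In particular,
\begin{equation}\label{eq:detM}
M=\eta_P\mathcal{E}\quad\text{and}\quad f=-a^2YM\qquad\text{if $P$ is deterministic}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:det}]
(i) If $\alpha_1=\alpha_2$ and $\bar P_1\in\mathcal{U}$, then $\bar P_1$ minimizes both terms of $\Phi$ by \eqref{eq:sub}, so $G=0$.

Conversely, suppose that $P=\Pd$ is optimal. It is smooth by \eqref{eq:ode}. The continuous martingale $N$ then has finite variation, so it is constant. By \eqref{eq:detM}, $a^2YM=\varepsilon\dot u$ is deterministic.

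If $P\equiv0$, then $M$ is constant and $\lambda aM=\varepsilon r^2\bar P_2$. This is impossible, because the left side strictly decreases and the right side increases. So let $t_0:=\inf\{t:P_t\ne0\}<T$. For $t>t_0$, the variable $M_t$ is nondegenerate, which forces $Y_t=0$. By continuity, $P_{t_0}=\bar P_1(t_0)>0$, and hence $t_0=0$. Thus $P=\bar P_1\in\mathcal{U}$ and $r^2\Delta=\dot u=0$, which gives $\alpha_1=\alpha_2$.

(ii) Write $D$ for the disparity of $P\in\mathcal{U}$. If $\operatorname{ess\,sup}D<\infty$, then $P$ is bounded, and almost every path of $P$ is an admissible deterministic decision. Hence
\[
\E\xi+\varepsilon\operatorname{ess\,sup}D\geqslant\E[\mathcal{E}_T(\eta_P+\varepsilon D)]\geqslant\Phi(\Pd).
\]
Both inequalities are equalities exactly when $P=\Pd$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
Let $b:=\bar P_2+\min\Delta$ for \eqref{eq:order1} and $b:=\bar P_1$ for \eqref{eq:order2}, and put $U:=P_1^*-b$. In both situations, $b\leqslant\bar P_1$ and $\ddot b\geqslant\ddot{\bar P}_2$. Also, $U\geqslant0$ at the fixed endpoints and $\dot U=0$ at the free ones. Where $U<0$, \eqref{eq:beta} gives $\beta P_1^*\leqslant\max\{P_1^*,0\}<\bar P_1$, so $f>0$ by \eqref{eq:f}.

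Fix $t<T$ and let $\tau:=\inf\{s\geqslant t:U_s\geqslant0\}\wedge T$. On $\{U_t<0\}$, we have $\tau>t$. We also have $\dot U_\tau\geqslant0$ there, since either $U$ reaches zero from below at $\tau$, or $\tau=T$ is free. Optional sampling for $N$ gives
\[
\varepsilon\dot U_t=\E_t\Big[\varepsilon\dot U_\tau+\int_t^\tau\big(f+\varepsilon(\ddot b-\ddot{\bar P}_2)\big)\Big]>0\qquad\text{on }\{U_t<0\}.
\]
Almost surely, this holds for all rational $t\in[0,T)$. At $t=0$, it shows that $U_0\geqslant0$ even when $0$ is free. By continuity of $\dot U$, the path of $U$ is nondecreasing on every interval where it is negative. Hence it never becomes negative.
\end{proof}

\section{Proof of Theorem \ref{th:strong}}
Apply \eqref{eq:expand} at $P=P_{1\infty}^*$. Here $u$ is constant in Case 1 and zero in Case 2, so $\int u\dot h=0$ for $h\in\mathcal{U}_0$. In Case 2, the constant $R$ equals $\int a^2\Delta/\int a^2$, so \eqref{eq:detM} gives $\E\int f=0$. In both cases, $\hat f=-Mg$. With $k:=L(h-h_0)$, completing the square yields
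\begin{equation}\label{eq:square}
\Phi(P+h)-\Phi(P)=-\frac1{2\varepsilon}\E\int M^2g^2+\frac1{2\varepsilon}\E\int(\varepsilon k+Mg)^2+\E[\xi\psi(I_T(h))].
\end{equation}

Take $h=h^\circ/\varepsilon$, where $h^\circ\in\mathcal{U}_0$ is bounded and $h^\circ_0=0$. The last term is then $O(\varepsilon^{-2})$, and $Lh^\circ$ can be chosen arbitrarily close to $-Mg$. Since the last two terms are always nonnegative,
\[
\varepsilon[\Phi(P_1^*)-\Phi(P)]\to-\frac12\E\int M^2g^2.
\]
For deterministic $h$, \eqref{eq:square} also holds with $M$ replaced by its mean $\eta_\infty$. The same argument gives $\varepsilon[\Phi(\Pd)-\Phi(P)]\to-\frac12\eta_\infty^2\int g^2$. The formula for $G$ follows from $\alpha_1G=\Phi(\Pd)-\Phi(P_1^*)$ and $\E M_t^2=\eta_\infty^2\exp\{\int_0^ta^2P^2\}$.

Since $\Delta$ is not affine, $Y\not\equiv0$ and hence $g\not\equiv0$. Since $P$ is strictly convex, $\int_0^ta^2P^2>0$ for $t>0$. The integral in the theorem is therefore positive.

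Finally, for $h=P_1^*-P$, the last two terms of \eqref{eq:square} are $o(1/\varepsilon)$. The first gives $\|h-h_0\|\to0$, and the second gives $I_T(h)\to0$ in probability. Then $h_0I_T(1)\to0$ in probability, so $h_0\to0$. \hfill$\square$

\section{Proof of Theorem \ref{th:weak}}
At $P=\bar P_1$, we have $\xi=\Lambda_T$ and $f=0$. By \eqref{eq:expand}, we have to minimize
\[
\Psi(Y):=\Phi(\bar P_1+Y)-\Phi(\bar P_1)=\E[\Lambda_T\psi(I_T(Y))]+\varepsilon\E\int\Big(\frac12\dot Y^2+\dot\Delta\dot Y\Big)
\]
over $Y\in\mathcal{U}_0$.

\emph{An upper estimate.} Suppose that $\int Y^2\leqslant C\gamma^2$ almost surely, where $\gamma\to0$. Then $I_T(Y)/\gamma$ has bounded exponential moments under $\Q$. Since $|\psi(x)-x^2/2|\leqslant|x|^3\e^{|x|}$,
\begin{equation}\label{eq:upper}
\Psi(Y)=\E\int\Big(\frac12\Lambda a^2Y^2+\frac\varepsilon2\dot Y^2-\varepsilon\ddot\Delta Y\Big)+\varepsilon\E[\dot\Delta_TY_T-\dot\Delta_0Y_0]+O(\gamma^3).
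\end{equation}

\emph{A lower estimate.} Let $w\in\mathcal{H}$ equal $\dot\Delta$ at the free endpoints. Suppose that
\[
V:=\varepsilon\int\frac{\ddot\Delta-\dot w}{a\Lambda}\,\dif B
\]
is $O(\gamma)$ in every $L^p(\Q)$ with $p<\infty$. Using $\frac12\dot Y^2+w\dot Y\geqslant-\frac12w^2$, integrating $(\dot\Delta-w)\dot Y$ by parts, and applying the It\^o isometry under $\Q$, we get
\[
\Psi(Y)\geqslant-\frac\varepsilon2\E\int w^2+\bar\eta\,\E^{\Q}\big[\psi(I_T(Y))-VI_T(Y)\big].
\]
For all real $x$ and $y$,
\[
\psi(x)-xy\geqslant-\frac{y^2}2-(1+4|x|)|y|^3.
\]
Indeed, for $|y|\leqslant\frac12$, the minimum of the left side over $x$ is $-\sum_{j\geqslant2}y^j/(j(j-1))$. For $|y|>\frac12$, we use $\psi\geqslant0$ and $|y|\leqslant4|y|^3$. At the minimizer, $I_T(Y)$ is bounded in $L^2(\Q)$ uniformly in $\varepsilon$, by Theorem \ref{th:main}(i). Therefore
\begin{equation}\label{eq:lower}
\min\Psi\geqslant-\frac\varepsilon2\E\int w^2-\frac{\varepsilon^2}2\E\int\frac{(\ddot\Delta-\dot w)^2}{a^2\Lambda}-O(\gamma^3).
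\end{equation}

\emph{Case 1.} Take $\gamma=\varepsilon$. Use $w=0$ in \eqref{eq:lower}, and $Y=\varepsilon h$ with a bounded $h\in\mathcal{U}_0$ in \eqref{eq:upper}. The latter gives
\[
\varepsilon^{-2}\Psi(\varepsilon h)\to\frac12\E\int\Lambda a^2\Big(h-\frac{\ddot\Delta}{a^2\Lambda}\Big)^2-\frac12\E\int\frac{\ddot\Delta^2}{a^2\Lambda}.
\]
The bounded elements of $\mathcal{U}_0$ include all linear combinations of $\mathbf 1_F\varphi$, with $F\in\mathcal{F}_s$ and $\varphi\in\mathcal{C}_c^\infty(s,T)$. They are thus dense among the adapted elements of $L^2(\dif t\otimes\dif\Q)$, and the first term can be made arbitrarily small. Hence
\begin{equation}\label{eq:weak1}
\min\Psi\sim-\frac{\varepsilon^2}2\int\frac{\ddot\Delta_t^2}{a_t^2}\,\E\Lambda_t^{-1}\,\dif t.
\end{equation}

\emph{Case 2.} Take $\gamma=\varepsilon^{3/4}$. Fix $n\geqslant1$ and let $2n\sqrt\varepsilon<T$. For $j\in\{0,T\}$ and $x\geqslant0$, define
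\[
\nu_0:=a_0\sqrt{\Lambda_0},\qquad\nu_T:=a_T\sqrt{\Lambda_{T-n\sqrt\varepsilon}},\qquad\omega_j(x):=\frac{\sinh(\nu_j(n-x)^+)}{\sinh(\nu_jn)}.
\]
The function $\omega_j$ decreases from $1$ to $0$ on $[0,n]$, and
\[
|\omega_j'|\leqslant\nu_j+\frac1n,\qquad\int_0^n\big((\omega_j')^2+\nu_j^2\omega_j^2\big)\dif x=\nu_j\coth(\nu_jn).
\]
With the signs $s_0:=1$ and $s_T:=-1$, set
\[
w_t:=\sum_j\dot\Delta_j\,\omega_j\Big(\frac{|t-j|}{\sqrt\varepsilon}\Big),\qquad
Y_t:=\sqrt\varepsilon\sum_js_j\dot\Delta_j\frac{\tanh(\nu_jn)}{\nu_j}\,\omega_j\Big(\frac{|t-j|}{\sqrt\varepsilon}\Big).
\]
Both processes are adapted, because the terms with $j=T$ vanish before $T-n\sqrt\varepsilon$.

We have $|Y|\leqslant Cn\sqrt\varepsilon$ on two intervals of length $n\sqrt\varepsilon$, and $Y=0$ elsewhere. So \eqref{eq:upper} applies. Moreover, $\sup\Lambda$ and $\sup\Lambda^{-1}$ have all moments under both measures, and $\int\dot w^2=O(\varepsilon^{-1/2})$ in every $L^p$. By the BDG inequality, \eqref{eq:lower} applies as well.

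Since $\int|Y|=O(\varepsilon)$ and $\int|\dot w|\leqslant C$, all terms containing $\ddot\Delta$ are $O(\varepsilon^2)$. On the interval next to $j$, the ratio $a^2\Lambda/\nu_j^2$ and its reciprocal tend to one, uniformly in time and in every $L^p$. Substitute $x=|t-j|/\sqrt\varepsilon$ and put $\bar\nu_j:=a_j\sqrt{\Lambda_j}$. Then every limit point of $\varepsilon^{-3/2}\min\Psi$ lies between
\[
-\frac12\sum_j\dot\Delta_j^2\,\E\frac{\coth(\bar\nu_jn)}{\bar\nu_j}\qquad\text{and}\qquad-\frac12\sum_j\dot\Delta_j^2\,\E\frac{\tanh(\bar\nu_jn)}{\bar\nu_j}.
\]
Letting $n\to\infty$ and using dominated convergence, we get
\begin{equation}\label{eq:weak2}
\min\Psi\sim-\frac{\varepsilon^{3/2}}2\sum_{j\in\{0,T\}}\frac{\dot\Delta_j^2}{a_j}\,\E\Lambda_j^{-1/2}.
\end{equation}

Now $\E\Lambda_t^{-1}=\bar\eta^{-1}\e^{\lambda^2t}$ and $\E\Lambda_t^{-1/2}=\bar\eta^{-1/2}\e^{3\lambda^2t/8}$. Dividing \eqref{eq:weak1} and \eqref{eq:weak2} by $-\alpha_1$ gives the formulas for $P_1^*$.

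\emph{Deterministic decisions.} For deterministic $Y$, the value $\Psi(Y)$ is unchanged when $\mathbb{P}$ is replaced by $\Q$ and $\Lambda$ by the constant $\bar\eta$. After this replacement, all the test functions above can be taken deterministic. The bound on $I_T(Y)$ needed for \eqref{eq:lower} follows from $\eta_{\Pd}\leqslant\Phi(\bar P_1)=O(1)$. So \eqref{eq:weak1} and \eqref{eq:weak2} hold for the deterministic minimum with $\Lambda\equiv\bar\eta$. Subtraction gives the formulas for $G$. \hfill$\square$

\section{Proofs of Theorems \ref{th:sharpe} and \ref{th:separate}}
Write $D(p):=D(\dot p,\dot{\bar p}_2)$. We have $\bar p_1=1/a$, $\bar p_2=\rho/a$ and $q_{\bar p_1}\geqslant T/2$. The sets $\mathcal{V}^*$ and $\mathcal{V}^{\mathrm d}$ are closed and convex, and they contain $\bar p_1$. The functional $D$ is coercive on $\mathcal{V}$ in Case 1 and on $\mathcal{V}^{\mathrm d}$ in Case 2. In Case 2, we also have $\bar p_2\in\mathcal{V}^*$. Hence all the minima are attained. Below, $c$ and $C$ do not depend on $v$.

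\begin{proof}[Proof of Theorem \ref{th:sharpe}]
Let $p\in\mathcal{V}$ satisfy $\min q_p>0$. For the decision $\lambda p$,
\begin{equation}\label{eq:logm}
\log m_t=z_0-\lambda^2q_p(t)-\lambda\int_0^tap\,\dif W.
\end{equation}
Let $\tau:=\inf\{t:m_t\geqslant\e^{-c\lambda^2}\}\wedge T$. If $c$ is small and $\lambda$ is large, then $m_0<\e^{-c\lambda^2}$, and the exponential martingale inequality gives $\mathbb{P}(\tau<T)\leqslant\e^{-c\lambda^2}$. Consider the admissible decision with
\[
Y_t=\lambda\,[p(t)-\bar p_1(t)]\,\big(1-\lambda^2(t-\tau)^+\big)^+.
\]
It agrees with $\lambda p$ up to $\tau$, and $\int_\tau^Ta^2Y^2\leqslant C$. By \eqref{eq:gauss}, $\E\xi\leqslant C\e^{-c\lambda^2}$. Its disparity equals $\lambda^2D(p)$ on $\{\tau=T\}$ and is always at most $C\lambda^4$. Hence
\begin{equation}\label{eq:abandon}
\Phi(P_1^*)\leqslant\varepsilon\lambda^2D(p)+C\lambda^4\e^{-c\lambda^2}.
\end{equation}
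Apply this to $(1-\gamma)p+\gamma\bar p_1$ with $p\in\mathcal{V}^*$, and let $\lambda\to\infty$ and then $\gamma\to0$. This gives $\limsup\Phi(P_1^*)/\lambda^2\leqslant\varepsilon\min_{\mathcal{V}^*}D$.

For the converse, let $p_\lambda:=\E P_1^*/\lambda\in\mathcal{V}$. Formula \eqref{eq:logm} holds for random $p$ as well. By Jensen's inequality and \eqref{eq:sub}, the optimal decision satisfies
\[
z_0-\lambda^2q_{p_\lambda}(t)=\E\log m_t\leqslant\log\E\xi\leqslant\log\Phi(\bar P_1)=O(\log\lambda).
\]
Thus there are $\gamma_\lambda\to0$ such that $\tilde p_\lambda:=(1-\gamma_\lambda)p_\lambda+\gamma_\lambda\bar p_1\in\mathcal{V}^*$. Moreover,
\[
\frac{\Phi(P_1^*)}{\varepsilon\lambda^2}\geqslant D(p_\lambda)+\frac12\E\int\big(\dot P_1^*/\lambda-\dot p_\lambda\big)^2.
\]
In particular, $D(p_\lambda)$ is bounded, so $D(\tilde p_\lambda)-D(p_\lambda)\to0$. This proves the first limit. It also shows that the last integral tends to zero and that $\tilde p_\lambda$ is a minimizing family in $\mathcal{V}^*$. In Case 1, the parallelogram law then gives uniqueness of the minimizer and the convergence of $P_1^*/\lambda$ to it.

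For deterministic decisions,
\[
\Phi(\lambda p)=\exp\Big\{z_0+\frac{\lambda^2}2\Big[\int(ap-1)^2-T\Big]\Big\}+\varepsilon\lambda^2D(p).
\]
The first term tends to zero at $(1-\gamma)p+\gamma\bar p_1$ for $p\in\mathcal{V}^{\mathrm d}$ and $0<\gamma<1$, which gives the upper bound. For $p=\Pd/\lambda$, the inequality $\Phi(\Pd)\leqslant\Phi(\bar P_1)=O(\lambda^2)$ forces $\int(ap-1)^2\leqslant T+o(1)$. A convex combination with $\bar p_1$, as above, gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:separate}]
(i) Since $q_{\bar p_2}(t)=\rho t+(T-t)/2>0$ and $D(\bar p_2)=0$, the first assertion follows from \eqref{eq:abandon} after decreasing $c$. Next, $\min_{\mathcal{V}^{\mathrm d}}D=0$ if and only if $\bar p_2+s\in\mathcal{V}^{\mathrm d}$ for some constant $s$. We have
\[
\min_s\int(\rho-1+sa)^2=(\rho-1)^2\Big(T-\frac{(\int a)^2}{\int a^2}\Big)=(\rho-1)^2\Big(T-\frac2r\tanh\frac{rT}2\Big),
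\]
and this exceeds $T$ exactly under \eqref{eq:threshold}.

(ii) If $\rho>1$, then $\ddot\Delta<0$. By \eqref{eq:ode}, $Y=\Pd-\bar P_1$ satisfies $\varepsilon\ddot Y=\eta_{\Pd}a^2Y-\varepsilon\ddot\Delta$. It has no positive interior maximum and vanishes at both endpoints, so $Y\leqslant0$.

For $p=\bar p_1+y\in\mathcal{V}$, integration by parts gives
\[
D(p)-D(\bar p_1)=\frac12\int\dot y^2+(\rho-1)r^2\int\frac ya.
\]
Suppose that $p\in\mathcal{V}^*$ and $y\leqslant0$. The constraint $q_p(T)\geqslant0$ reads $\int ay\geqslant-T$, so $\int y/a\geqslant-T/a_T^2$. Hence $D(p)-D(\bar p_1)\geqslant-C(\rho-1)$, with $C$ independent of $\rho$.

On the other hand, take a nonzero $\varphi\geqslant0$ in $\mathcal{C}_c^\infty(0,T)$, and let $y=s\dot\varphi/a$ with $s\geqslant0$. Then $q_p=q_{\bar p_1}+s\varphi>0$, so $p\in\mathcal{V}^*$. Also, $\int y/a=-2rs\int\varphi/a^2$. Optimizing over $s$ gives $\min_{\mathcal{V}^*}D-D(\bar p_1)\leqslant-c(\rho-1)^2$, with $c$ independent of $\rho$.

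For large $\rho$, the minimizer over $\mathcal{V}^*$ therefore exceeds $\bar p_1$ at some $t_0\in(0,T)$. The convergence in Theorem \ref{th:sharpe} completes the proof.
\end{proof}

\end{document}
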